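\documentclass[11pt,a4paper,DIV=12]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
{\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\pair}{\mathsf{p}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\PGL}{PGL}
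\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sk}[1]{\langle #1\rangle}

\begin{document}
\title{Absolutely continuous invariant measures for matrix-valued L\'evy processes and non-atomic random matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Furstenberg measure of a random walk on $\PGL_d(\R)$, $d\ge2$, is absolutely continuous if the step law is Zariski dense, has a finite exponential moment and is not purely atomic. The step law may have dimension zero, and no Diophantine condition is imposed. Under the corresponding density and moment assumptions it follows that the direction of the stochastic exponential of a matrix-valued L\'evy process has an absolutely continuous invariant measure, except possibly when the exponential is, up to scalar factors, a compound Poisson process with a discrete jump law.
\end{abstract}

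\section{Introduction}

Let $L$ be a L\'evy process in $\R^{d\times d}$, $d\ge2$, with $\det(\Id+\Delta L_t)\neq0$ for all $t$, and let $X$ be its stochastic exponential,
\begin{equation}\label{SDE}
dX_t=X_{t-}\,dL_t,\qquad X_0=\Id .
\end{equation}
The limit theorems of Behme and Mentemeier \cite{BM} for $X$ involve the invariant probability measure $\pi_X$ of the direction process $\R\,yX_t$ on the projective space. It is the limit law of the directions, and the growth rate of $X$ is an integral against it. In \cite{BM} this measure is shown to be unique, and it is identified when $L$ is rotation invariant. We ask for which $L$ it has a density.

The usual approach is to find a density for $X_t$ first. This needs enough small jumps, since a process of infinite activity can have laws of Hausdorff dimension zero at all times (Example~\ref{ex}). We show that the invariant measure needs no such condition. If the group generated by $X$ is Zariski dense modulo scalars, and $X$ and $X^{-1}$ have a small moment, then any infinite L\'evy measure on the non-scalar matrices makes $\pi_X$ absolutely continuous, however sparse its atoms are. The reason is a theorem on products of random matrices: under the same two assumptions, the Furstenberg measure can be singular only if the step law is purely atomic.

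\subsection*{Related works}

If some convolution power of the step law is non-singular, absolute continuity of the stationary measure is classical, see \cite{Furstenberg}. For jump processes, densities at fixed times are obtained from order conditions on the L\'evy measure \cite{Picard} or from the drift \cite{NourdinSimon}. The analogous question for exponential functionals of real L\'evy processes is studied in \cite{BLM,BLRR}.

For singular step laws, most work concerns finite support. There the Furstenberg measure can be singular \cite{KLP} or absolutely continuous \cite{BPS,Bourgain,BQreg,Kittle}. In dimension two, Hochman and Solomyak \cite{HS} computed its dimension under exponential separation. The closest result to ours that we know is the recent preprint \cite{Bary}. It proves absolute continuity for finitely supported, Zariski dense, exponentially separated laws on $\mathrm{PSL}_2(\R)$ whose entropy exceeds twice the Lyapunov exponent. A non-atomic law can look like a finitely supported law with arbitrarily bad Diophantine properties over arbitrarily long ranges of scales, so these results do not apply to it. We also treat every dimension.

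Several ideas in our proof are borrowed. Combining almost full dimension with a small power saving goes back to Shmerkin \cite{Shmerkin}. Our power saving comes from the method of Bourgain and Gamburd \cite{BG}, through the flattening lemma of \cite{BdS,BISG} and a mixing argument in the spirit of \cite{BY}. Splitting a law into pieces at chosen scales is a main tool in \cite{Varju,Kittle}. Passing from exact to approximate relations by an effective Nullstellensatz is an argument of Breuillard, see \cite{Breuillard} and \cite[Sect.~1.5.6]{BB}.

\subsection*{Main results and structure of the paper}

Theorem~\ref{thm:walk} states that a Zariski dense law $\mu$ on $\PGL_d(\R)$ with an exponential moment, which is not purely atomic, has an absolutely continuous stationary measure on the full flag manifold. Moreover, the chain started from the uniform law converges to it in total variation faster than any power. Theorem~\ref{thm:levy} is the result for \eqref{SDE}, with the exceptional class described in terms of $L$.

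Let $f_n$ be the density of that chain at time $n$. We show that $\delta_n=\norm{f_{n+1}-f_n}_1$ is summable. After the preliminaries in Section~\ref{s:prelim}, Section~\ref{s:size} bounds the size of $f_n$. Section~\ref{s:cancel} shows that $\delta_n$ drops whenever the law of the product contains \emph{clusters}, that is, many elements which are very close but not too close to each other. Section~\ref{s:clusters} gives two sources of clusters. Close pairs in the non-atomic part of $\mu$ give large clusters, but at uncontrolled times. Uniform non-amenability gives smaller ones within polynomial time. In Section~\ref{s:ac} the first source starts an induction and the second continues it. Two algebraic lemmas are proved in the appendix.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

Let $G=\PGL_d(\R)$, and let $\fg=\mathfrak{sl}_d(\R)$ carry the Hilbert--Schmidt product. Elements of $G$ are represented by matrices of determinant $\pm1$. We write $\norm g$ for the operator norm of $\Ad(g)$, so that $\norm g=\norm{g^{-1}}\ge1$. Until Section~\ref{s:levy}, $\mu$ is a probability measure on $G$ satisfying
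\begin{itemize}
\item[(A)] the support of $\mu$ generates a Zariski dense subgroup, $\int\norm g^{\tau}\mu(dg)<\infty$ for some $\tau>0$, and $\mu$ is not purely atomic.
\end{itemize}
Let $g_1,g_2,\dots$ be i.i.d.\ with law $\mu$, and let $\mu_n$ be the law of $S_n=g_n\cdots g_1$. Positive constants $c,C$ may change from line to line. Unless indicated otherwise they depend only on $\mu$.

Balls in $G$ refer to the left invariant Riemannian metric. For $\Lambda\ge0$ let $\cP_\Lambda$ be the Voronoi partition of a maximal $e^{-\Lambda}$-separated set, whose points we call centres. The cell of $\cP_0$ containing $g$ is written $[g]$. Entropy and mutual information are denoted by $H$ and $I$. A left translate of $\{\norm g\le R\}$ meets at most $CR^C$ cells of $\cP_0$. Hence, for random elements $W,W_0$ of $G$,
\begin{equation}\label{eq:ent}
H([W]\mid W_0)\le C\big(1+\EE\log\norm{W_0^{-1}W}\big).
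\end{equation}

Let $\cF$ be the manifold of full flags in $\R^d$, with an $\mathrm O(d)$-invariant Riemannian distance $\mathbf d$ and normalised volume $\vol$. We identify densities with measures. We write $g\varphi$ for the push-forward of $\varphi$ by $g$, and $\theta*\varphi=\int g\varphi\,\theta(dg)$. Let $\sigma(g,x)$ be the Iwasawa cocycle, viewed as a diagonal matrix. Thus $\sigma_1+\dots+\sigma_i=\log|gv_i|$, where $v_i\in\bigwedge^i\R^d$ is a unit vector representing the $i$-th subspace of $x$. The Jacobian of $g$ at $x$ is $J(g,x)=\exp(-\sum_{i<j}(\sigma_i-\sigma_j))$. The functions $J(g,\cdot)^{\pm1}$ and the Lipschitz constants of $g$ and $J(g,\cdot)$ are bounded by $C\norm g^C$.

Our main objects are
\[
f_n=\mu_n*\vol,\qquad \varphi_n=f_{n+1}-f_n,\qquad \delta_n=\norm{\varphi_n}_1,\qquad \Theta(n,\ell)=\norm{(f_n-e^\ell)^+}_1 .
\]
Since $\varphi_{n+1}=\mu*\varphi_n$, the sequence $\delta_n$ is non-increasing.

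\subsection{Products of random matrices}

\begin{lemma}
There is a unique $\mu$-stationary probability measure $\pi$ on $\cF$, and $\lambda=\iint\sigma\,d\mu\,d\pi$ has entries $\lambda_1>\dots>\lambda_d$. Uniformly in $n\ge1$ and $x\in\cF$, the following hold.
\begin{itemize}
\item[\textup{(P1)}] $|\EE u(S_nx)-\pi(u)|\le Ce^{-cn}\Lip(u)$.
\item[\textup{(P2)}] $\EE|\sigma(S_n,x)-n\lambda|\le C\sqrt n$.
\item[\textup{(P3)}] For each $\varepsilon>0$, the logarithm of the $i$-th singular value of $S_n$ is within $\varepsilon n$ of $n\lambda_i$, outside an event of exponentially small probability.
\item[\textup{(P4)}] In each of the representations $V=\fg$ and $V=\bigwedge^i\R^d$, for unit vectors $u,v$ and $\rho\ge e^{-n}$, we have $\PP(|\sk{u,S_nv}|\le\rho\norm{S_n}_V)\le C\rho^c$.
\end{itemize}
The same is true for the images of $\mu$ under inversion and transposition.
\end{lemma}
\begin{proof}[Source]
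See \cite[Chs.~10, 13 and 14]{BQ}. There (P4) appears with $|S_nv|$ in place of $\norm{S_n}_V$. Our form follows by applying it also to $\sk{S_n^Te_j,v}$ for a basis $(e_j)$.
\end{proof}

We put $\chi=\lambda_1-\lambda_d$ and $\bar\chi=\sum_{i<j}(\lambda_i-\lambda_j)$. These are the growth rates of $\norm{S_n}$ and $1/J(S_n,x)$. The letter $\xi$ denotes a point with law $\pi$, independent of the walk. For $y\in\cF$ choose measurably $k_y\in\mathrm O(d)$ sending the standard flag to $y$, and define $b(g,x)$ by
\begin{equation}\label{eq:shadow}
g=k_{gx}\,e^{\sigma(g,x)}\,b(g,x).
\end{equation}

\begin{lemma}\label{lem:shadow}
We have $\EE\log\norm{b(S_n,x)}\le C$ for all $n$ and $x$.
\end{lemma}
\begin{proof}
Up to orthogonal factors, $b(g,x)$ is the unipotent factor in the Iwasawa decomposition of $gk_x$. The $(i,j)$ entry of this factor equals its minor with rows $1,\dots,i$ and columns $1,\dots,i-1,j$. It is therefore bounded by $\norm{g}_{\bigwedge^i}/|gv_i|$. For $g=S_n$, the logarithm of this ratio exceeds $t$ with probability at most $Ce^{-ct}$. This follows from (P4) for $t\le n$, from the moment condition for $t\ge Cn$, and by monotonicity in between.
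\end{proof}

\subsection{Flattening, non-amenability and the Nullstellensatz}

We quote three further results. Let $G^0$ be the identity component of $G$, and let $P_\zeta$ be the normalised indicator function of the ball of radius $\zeta$ around the identity. In the first statement, distances are those between the matrices $\Ad(g)$, and $H^{(\rho)}$ is the $\rho$-neighbourhood of $H$.

\begin{theorem}\label{thm:flatten}
For $\alpha_1,\alpha_2>0$ there is $\gamma>0$ with the following property. Fix a compact subset of $G^0$ and let $\zeta$ be small enough. Let $\nu$ be a symmetric probability measure on that set such that $\norm{\nu*P_\zeta}_2\ge\zeta^{-\alpha_1}$ and $\nu*\nu(H^{(\rho)})\le\zeta^{-\gamma}\rho^{\alpha_2}$ for all $\rho\ge\zeta$ and all proper closed connected subgroups $H$ of $G^0$. Then $\norm{\nu*\nu*P_\zeta}_2\le\zeta^\gamma\norm{\nu*P_\zeta}_2$.
\end{theorem}
\begin{proof}[Source]
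This is a special case of \cite[Lemma~4.1]{BISG}.
\end{proof}

\begin{theorem}\label{thm:tits}
There is $\vartheta=\vartheta(d)<1$ with the following property. If $a,b\in\PGL_d(\C)$ generate a group that is not virtually solvable, then a product of $n$ independent factors, chosen uniformly from $a,a^{-1},b,b^{-1}$, takes no value with probability larger than $\vartheta^{2n}$.
\end{theorem}
\begin{proof}[Source]
Apply \cite[Thm.~1.4]{BB} and the example following it to the adjoint representation. The result also follows from the uniform Tits alternative \cite{Breuillard}.
\end{proof}

\begin{theorem}\label{thm:null}
Let $P_1,\dots,P_s\in\mathbb Z[x_1,\dots,x_v]$ have no common complex zero. Suppose that $\log s$, their degrees and their logarithmic heights are at most $D\ge1$. Then $\sum Q_iP_i$ is a non-zero integer for some integer polynomials $Q_i$ of degree and logarithmic height at most $C_vD^{v+1}$.
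\end{theorem}
\begin{proof}[Source]
See \cite[Thm.~1]{KPS}.
\end{proof}

\section{The size of the densities}\label{s:size}

\subsection{A tail bound}

For $0<r\le1$ let $K_r$ be the Markov operator on $\cF$ with the symmetric kernel
\[
\kappa_r(x,y)=c_r\big(1+\mathbf d(x,y)/r\big)^{-\dim\cF-2},\qquad c_r\asymp r^{-\dim\cF}.
\]
Then $\Lip(K_ru)\le C\norm u_\infty/r$ and $\norm{K_ru-u}_\infty\le Cr\Lip(u)$. For every probability measure $\nu$,
\begin{equation}\label{eq:harnack}
|\log K_r\nu(x)-\log K_r\nu(y)|\le C\log\big(1+\mathbf d(x,y)/r\big).
\end{equation}
We have $\norm{K_r(g\vol)-g\vol}_1\le\min(2,Cr\norm g^C)$. So we can fix $A\ge1$ such that
\begin{equation}\label{eq:A}
\norm{K_r(gf_n)-gf_n}_1\le Ce^{-n}\qquad\text{for }r\le e^{-A(n-1)},\ \norm g\le e^n .
\end{equation}
Put $F_r=K_r\pi$ and $F_r^g=g^{-1}K_r(g\pi)$, and define
\[
u_r(g,x)=\log\frac{F_r(x)}{F_r^g(x)}=\log\frac{F_r(x)}{J(g,x)\,K_r(g\pi)(gx)},\qquad w_r(g,y)=\frac{K_r(g\pi)(y)}{F_r(y)} .
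\]
Comparing $\kappa_r(gx,gy)$ with $\kappa_r(x,y)$ gives $|u_r(g,x)|\le C(1+\log\norm g)$, and \eqref{eq:harnack} gives $\Lip u_r(g,\cdot)\le C\norm g^C/r$. By stationarity, $\int w_r(g,y)\mu_N(dg)=1$ for all $N$ and $y$. If $y$ is sampled from $\kappa_r(S_N\xi,\cdot)$, then $I(S_N;y)=\EE\log w_r(S_N,y)$. Stationarity and \eqref{eq:harnack} therefore yield
\begin{equation}\label{eq:info}
\EE u_r(S_N,\xi)=\bar\chi N-\EE\log w_r(S_N,S_N\xi)=\bar\chi N-I(S_N;y)+O(1).
\end{equation}

\begin{lemma}\label{lem:u}
We have $\EE u_r(g_1,\xi)^2\le C\big(\EE\norm{F_r-F_r^{g_1}}_1\big)^c$.
\end{lemma}
\begin{proof}
Let $t\le1$ and $\norm g\le1/t$. If $|u_r(g,x)|\ge2t$, then $|u_r(g,\cdot)|\ge t$ on a ball around $x$ whose $\kappa_r(x,\cdot)$-mass is at least $ct^C$. Hence
\[
\pi\big(|u_r(g,\cdot)|\ge2t\big)\le Ct^{-C}\int_{\{|u_r(g,\cdot)|\ge t\}}F_r\le Ct^{-C-1}\norm{F_r-F_r^g}_1 .
\]
Take for $t$ a small power of $\frac12\EE\norm{F_r-F_r^{g_1}}_1$. The claim follows, because $\PP(\norm{g_1}>1/t)\le Ct^\tau$ and $\EE u_r(g_1,\xi)^4\le C$.
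\end{proof}

\begin{lemma}\label{lem:tail}
There is $C_1$ such that the following holds. Let $N\ge1$, $V=u_r(S_N,\xi)$ and $R\ge\max(C_1N,\log(1/r))$. Then $\Theta(k,\ell)\le Cke^{-cR}$ for all $k\ge1$ and
\[
\ell\ge\frac kN\Big((\EE V)^++R^{-2}\EE V^2+e^{-cR}\Big)+CR^4 .
\]
\end{lemma}
\begin{proof}
Write $S_k=\gamma_j\cdots\gamma_1$, where $\gamma_1$ consists of at most $N$ steps and the other blocks of exactly $N$ steps. Let $y_0$ have law $\vol$ and $y_i=\gamma_iy_{i-1}$. Then
\[
\EE\Big[f_k(y_j)\prod_{i=1}^jJ(\gamma_i,y_{i-1})\,w_r(\gamma_i,y_i)\Big]=1 .
\]
To see this, substitute $y_j$ for $y_0$, which removes the Jacobians, and integrate $\gamma_1,\dots,\gamma_j,y_j$ in this order. The $i$-th factor of the product is $e^{-u_r(\gamma_i,y_{i-1})}F_r(y_{i-1})/F_r(y_i)$. By Markov's inequality and \eqref{eq:harnack}, with probability at least $1-e^{-R}$,
\[
\log f_k(y_j)\le CR+\sum_iu_r(\gamma_i,y_{i-1}).
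\]
Outside an event of probability $ke^{-cR}$, all summands agree with $V_i=u_r(\gamma_i,y_{i-1})\mathbf 1\{\norm{\gamma_i}\le e^R\}$. These variables are bounded by $CR$, and they are $e^{CR}$-Lipschitz in $y_{i-1}$. Let $l$ be a large constant multiple of $\lceil R\rceil$, and let $a$ be the expression in brackets in the statement. By (P1) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\EE\big[e^{V_i/R^2}\mid y_0,\gamma_1,\dots,\gamma_{i-l}\big]\le e^{a/R^2},\qquad i>l .
\]
So in each residue class modulo $l$, the sum of $V_i-a$ over $i>l$ exceeds $R^3$ with probability at most $e^{-R}$. The first $l$ terms contribute at most $CR^2$. Finally, $\Theta(k,\ell)\le\PP(f_k(y_j)>e^\ell)$.
\end{proof}

\begin{definition}
The law $\mu$ is \emph{$(\eta,k_0)$-flat} if $\Theta(k,\eta k)\le\exp(-k^{1/6})$ for all $k\ge k_0$.
\end{definition}

\begin{corollary}\label{cor:flat}
\textup{(a)} If $\EE u_r(S_N,\xi)\le\eta N/2$, then $\mu$ is $(\eta,k_0)$-flat with $k_0=C(N+\log(1/r)+1/\eta)^5$.

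\textup{(b)} There is $c_0>0$ such that for all $p\ge2$ and $n\ge n_0(p)$, the bound $\delta_n\le n^{-p}$ implies $\Theta(k,n^5)\le e^{-cn}$ for all $k\le n^{c_0p}$.
\end{corollary}
\begin{proof}
For (a), apply Lemma~\ref{lem:tail} with $R=k^{1/5}$, using $\EE V^2\le CN^2$.

For (b), let $r=e^{-An}$ and $\norm g\le e^n$, and let $n'$ be a large constant multiple of $n$. By (P1), $\norm{K_r(g\pi-gf_{n'})}_1\le e^{-n}$. Together with \eqref{eq:A} this gives $\norm{F_r^g-f_n}_1\le n'\delta_n+Ce^{-n}$. This also applies when $g$ is the identity, so $\EE\norm{F_r-F_r^{g_1}}_1\le Cn^{1-p}$. Now use Lemma~\ref{lem:u}, and Lemma~\ref{lem:tail} with $N=1$ and $R=An$.
\end{proof}

\subsection{Almost invariance of the stationary measure}

\begin{proposition}\label{prop:soft}
We have $\liminf_{r\to0}\EE|u_r(g_1,\xi)|=0$. In particular, for every $\eta>0$ there is $k_0$ such that $\mu$ is $(\eta,k_0)$-flat.
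\end{proposition}
\begin{proof}
We first recover the known fact that $g\pi\ll\pi$ for $\mu$-almost every $g$, cf.\ \cite{LL}. By \eqref{eq:info}, the mean relative entropy of $K_r(g_1\pi)$ with respect to $K_r\pi$ is bounded in $r$. Lower semicontinuity and Fatou's lemma give the claim.

Thus $g\mapsto g\pi$ is a measurable map into the separable space $L^1(\pi)$. By Lusin's theorem it is continuous on a compact set charged by the non-atomic part of $\mu$. This set has an accumulation point. We obtain a unit vector $v\in\fg$ and elements $h_j=\exp(\varepsilon_j(v+o(1)))$, with $0<\varepsilon_j\to0$, such that $h_j\pi\to\pi$ in total variation.

The same convergence holds for every measure $\nu\ll\pi$, as one sees by approximating its density with continuous functions. So if $\gamma\pi\ll\pi$, then $\gamma^{-1}h_j\gamma\pi\to\pi$ as well. These $\gamma$ form a Zariski dense semigroup, and $\Ad$ is irreducible. Hence there are a basis $(v_i)$ of $\fg$ and elements $h_{j,i}=\exp(\varepsilon_j(v_i+o(1)))$ with $h_{j,i}\pi\to\pi$ in total variation.

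Fix $N$ and put $r=\sqrt N\varepsilon_j$. Let $\theta_j$ be the law of $\prod_ih_{j,i}^{n_i}$, where the $n_i$ are independent and uniform on $\{1,\dots,N\}$. As $j\to\infty$,
\[
\norm{F_r-F_r^g}_1\le\int\norm{(K_r-g^{-1}K_rg)(\theta_j*\delta_x)}_1\,\pi(dx)+o(1).
\]
Fix $g$ and $x$, and magnify normal coordinates at $x$ by $1/r$. By Scheff\'e's lemma the integrand converges to $\norm{(\kappa-\kappa')*\nu_N}_1$. Here $\kappa,\kappa'$ are probability densities on $T_x\cF$ with integrable gradients, which do not depend on $N$, and $\nu_N$ is the law of $N^{-1/2}\sum n_iv_i(x)$. Up to an error $O(N^{-1/2})$ we may replace $\nu_N$ by the law of $\sqrt N\sum t_iv_i(x)$ with $t_i$ uniform on $[0,1]$. Since the $v_i(x)$ span $T_x\cF$, this is a fixed density dilated by $\sqrt N$. The norm therefore tends to $0$ as $N\to\infty$. Dominated convergence in $(g,x)$ gives $\liminf_{r\to0}\EE\norm{F_r-F_r^{g_1}}_1=0$. Lemma~\ref{lem:u} and Corollary~\ref{cor:flat}(a) finish the proof.
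\end{proof}

\section{Cancellation along clusters}\label{s:cancel}

\begin{definition}
A probability measure $\theta$ on $G$ is a \emph{$(\Lambda,\varepsilon,\beta)$-cluster} if it is carried by the ball of radius $e^{-\Lambda}$ around the identity and gives mass at most $e^{-\beta}$ to every ball of radius $e^{-(1+\varepsilon)\Lambda}$. We say that $\mu_n$ \emph{contains a fraction $p$} of clusters of a given kind if it dominates a mixture, of total mass $p$, of left translates of such clusters. This property passes from $\mu_n$ to $\mu_{n+1}$.
\end{definition}

We write $\theta^g$ for the image of $\theta$ under $h\mapsto g^{-1}hg$. Conjugation by the walk magnifies a cluster and gives it a random shape. The first lemma makes this precise for a single small element.

\begin{lemma}\label{lem:nonconc}
There are $c_1,c_2>0$ with the following property. Let $0<\varepsilon'\le c_1/8$, let $s$ be large, and let $v\in\fg$ satisfy
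\begin{equation}\label{eq:v}
e^{-(\chi+3\varepsilon')s}\le|v|\le e^{-(\chi+\varepsilon')s}.
\end{equation}
Put $Y=\Ad(S_s^{-1})v$. There is an event $\Omega$ with $\PP(\Omega^c)\le e^{-c(\varepsilon')s}$ on which $|Y|\le1$, and such that for all unit $u,u'\in\fg$ and $\rho\ge e^{-c_1s}$,
\[
\PP\big(\Omega,\ |\sk{\Ad(e^{\pm Y})u,u'}|\le\rho\big)\le Ce^{4\varepsilon's}\rho^{c_2}.
\]
\end{lemma}
\begin{proof}
We treat the plus sign; the other follows by replacing $v$ with $-v$. Write $\Ad(S_s^{-1})=RR'$ with independent factors of $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ steps. Let $z$ and $a$ be top left and right singular vectors of $R$. By the Cartan decomposition we can take for $z$ a nilpotent matrix of rank one. Choose $c_1<1/3$ so small that, outside an exponentially unlikely event,
\begin{equation}\label{eq:rankone}
\big|Rb-\norm R\sk{a,b}z\big|\le e^{-c_1s}\norm R\,|b|\qquad\text{for all }b\in\fg .
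\end{equation}
Then (P4) shows that each of $z$ and $a$ lies within $\rho\ge e^{-c_1s}$ of a given hyperplane with probability at most $C\rho^c$.

Let $\Omega$ be the event that \eqref{eq:rankone} holds, $\norm R\norm{R'}\le e^{(\chi+\varepsilon')s}$ and $|Y|\ge e^{-4\varepsilon's}$. By (P3) and (P4) its complement is exponentially unlikely. Put $b=R'v$ and $t=\norm R\sk{a,b}$. On $\Omega$ we have $|Y|\le1$, $|Y-tz|\le e^{-c_1s}$ and $|t|\ge e^{-4\varepsilon's}/2$. Moreover,
\[
\sk{\Ad(e^{tz})u,u'}=\sk{u,u'}+t\sk{[z,u],u'}-t^2\tr(zu)\sk{z,u'} .
\]
The leading coefficient has modulus at least $\rho^{1/2}$, except with probability $C\rho^c$. If so, the event in the statement forces $t$ to lie within $C\rho^{1/4}$ of the real part $t_0$ of one of the two roots. These roots depend only on $R$. Put $\rho'=Ce^{4\varepsilon's}\rho^{1/4}$. We may assume $\rho'\le1/2$, since otherwise the claim is trivial. Then $t_0\ne0$, and it remains to bound
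\[
p=\PP\big(|\sk{a',b}-1|\le\rho'\big),\qquad a'=\norm R\,a/t_0 .
\]
The vector $a'$ is independent of $b$. Let $a_1',a_2'$ be independent copies of it. By the Cauchy--Schwarz inequality,
\[
p^2\le\PP\big(|\sk{a_1'-a_2',b}|\le4\rho'|a_1'|\,|b|\big).
\]
Except with probability $C\rho'^c$, the sine of the angle between $a_1'$ and $a_2'$ is at least $\sqrt{\rho'}$. In that case $|a_1'-a_2'|\ge\sqrt{\rho'}|a_1'|$. Applying (P4) to $R'$ gives $p^2\le C\rho'^c$.
\end{proof}

Let $U(g)\psi=J(g^{-1},\cdot)^{1/2}\,\psi\circ g^{-1}$ be the unitary representation of $G$ on $L^2(\cF)$. By (P1) and \eqref{eq:A} we can fix a small $a_0>0$ such that $B_k=K_{e^{-Ak}}-K_{e^{-a_0k}}$ satisfies
\begin{equation}\label{eq:band}
\norm{\varphi_k-B_k\varphi_k}_1\le Ce^{-ck}.
\end{equation}
Let $\mathcal B_k$ be the image under $B_k$ of the real functions bounded by $1$. Each $\psi\in\mathcal B_k$ satisfies
\begin{equation}\label{eq:psi}
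|\psi|\le2,\qquad\Lip(\psi)\le Ce^{Ak},\qquad\Big|\int\psi u\Big|\le Ce^{-a_0k}\Lip(u).
\end{equation}

\begin{lemma}\label{lem:mix}
There is $c_3>0$ such that $\int_Q\sk{U(g)\psi,\psi}^2dg\le C_Qe^{-c_3k}$ for all compact $Q\subset G$ and $\psi\in\mathcal B_k$.
\end{lemma}
\begin{proof}
Let $\phi\ge\mathbf 1_Q$ be smooth with compact support. The integral is at most $\iint\psi(x)\psi(y)W(x,y)$, where
\[
W(x,y)=\int\phi(g)\psi(gx)\psi(gy)J(g,x)^{1/2}J(g,y)^{1/2}\,dg .
\]
A change of variables in $g$ shows that $|W(e^vx,e^vy)-W(x,y)|\le C_Q|v|$ for $|v|\le1$. Let $\Gamma(x,y)=\det(TT^*)$, where $T:\fg\to T_x\cF\oplus T_y\cF$ is the infinitesimal action. Then $|\nabla W|\le C_Q/\Gamma$. The function $\Gamma$ is real analytic, and it is not identically zero because $G$ has an open orbit on $\cF\times\cF$. So $\{\Gamma\le2t\}$ has measure at most $Ct^c$. Cutting $W$ off smoothly between the levels $\Gamma=t$ and $\Gamma=2t$ gives a $C_Q/t$-Lipschitz function. By \eqref{eq:psi} the double integral is at most $C_Q(e^{-a_0k}/t+t^c)$. Take $t=e^{-a_0k/2}$.
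\end{proof}

\begin{proposition}\label{prop:kill}
For $q\ge1$ there are $\varepsilon=\varepsilon(q)\in(0,1/2)$ and $c_q>0$ with the following property. For every sufficiently large $\Lambda$ there is an integer $s=s(\Lambda)\le\Lambda/\chi$ with $\PP(\norm{S_s}>e^\Lambda)\le e^{-c_q\Lambda}$, such that for all $(\Lambda,\varepsilon,\beta)$-clusters $\theta$, all $k\in[\Lambda/q,q\Lambda]$ and all $\ell\ge0$,
\[
\EE\norm{\theta^{S_s}*\varphi_k}_1\le Ce^\ell\big(e^{-\beta/2}+e^{-c_q\Lambda}\big)+2\Theta(k,\ell)+2\Theta(k+1,\ell).
\]
\end{proposition}
\begin{proof}
Let $s=\lfloor\Lambda/(\chi+2\varepsilon')\rfloor$, where $\varepsilon'\le\min(\chi/4,c_1/8)$ is chosen below. The ratio $k/s$ is bounded above and below in terms of $q$ and $\chi$. We claim that for $\psi\in\mathcal B_k$ and $v$ as in \eqref{eq:v},
\begin{equation}\label{eq:decor}
\big|\EE\sk{U(S_s^{-1}e^vS_s)\psi,\psi}\big|\le e^{-c(q)s}.
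\end{equation}

Let $\nu$ be the law of $e^{\pm Y}$ conditioned on $\Omega$, with a uniformly chosen sign. Put $\zeta=e^{-2Ak}$ and $\alpha_1=c_3/(8A)$. Every proper closed connected subgroup $H$ lies in a set $\{\sk{\Ad(g)u,u'}=0\}$ with unit vectors $u,u'$. Indeed, if $H$ is non-trivial, take $u$ in its Lie algebra and $u'$ orthogonal to that algebra. Left translates of such sets have the same form. Conditioning on all factors but one, Lemma~\ref{lem:nonconc} gives, for each fixed $j$ and all $\rho\in[\zeta,1]$,
\[
\nu^{*2^{j}}(H^{(\rho)})\le C_je^{4\varepsilon's}\max(\rho,e^{-c_1s})^{c_2}\le C_je^{4\varepsilon's}\rho^{\alpha_2}.
\]
Here $\alpha_2>0$ depends on $q$ but not on $\varepsilon'$. Let $\gamma$ be given by Theorem~\ref{thm:flatten}, and now choose $\varepsilon'$ so small that $e^{5\varepsilon's}\le\zeta^{-\gamma}$. Since $\norm{\nu*P_\zeta}_2\le\zeta^{-C}$, repeated use of that theorem gives $j\ge1$, bounded in terms of $q$, with $\norm{\nu^{*2^j}*P_\zeta}_2\le\zeta^{-\alpha_1}$. The operator $U(\nu)$ is self-adjoint. By Jensen's inequality, \eqref{eq:psi} and Lemma~\ref{lem:mix},
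\[
|\sk{U(\nu)\psi,\psi}|^{2^j}\le C_j\sk{U(\nu^{*2^j})\psi,\psi}\le C_j\big(\zeta^{-\alpha_1}e^{-c_3k/2}+\zeta e^{Ak}\big)\le C_je^{-ck}.
\]
As $\psi$ is real, the random sign does not affect $\sk{U(\nu)\psi,\psi}$. This proves \eqref{eq:decor}.

Choose $\varepsilon<1/2$ with $(1+\varepsilon)(\chi+2\varepsilon')<\chi+3\varepsilon'$. Let $h,h'$ be independent with law $\theta$. Except with probability $e^{-\beta}$, we have $h'^{-1}h=e^v$ with $v$ as in \eqref{eq:v}. Expanding the square, we get
\[
\EE\norm{U(\theta^{S_s})\psi}_2^2\le4e^{-\beta}+e^{-c(q)s}.
\]
By (P3), $\norm{S_s}\le e^{(\chi+\varepsilon')s}\le e^\Lambda$ outside an exponentially unlikely event. In that case the Jacobians on the support of $\theta^{S_s}$ are $1+O(e^{-\varepsilon's})$. Hence $\EE\norm{\theta^{S_s}*\psi}_1\le C(e^{-\beta/2}+e^{-c_q\Lambda})$. Apply this to $\psi=e^{-\ell}B_k\big(\min(f_{k+1},e^\ell)-\min(f_k,e^\ell)\big)$ and use \eqref{eq:band}.
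\end{proof}

We have $\varphi_t=\EE[S_s\varphi_{t-s}]$, and push-forwards preserve the $L^1$ norm. So if $\mu_n$ contains a fraction $p$ of clusters from some family, and $t\ge s(\Lambda)$ for all its members, then
\begin{equation}\label{eq:step}
\delta_{t+n}\le(1-p)\,\delta_t+\sup_\theta\EE\norm{\theta^{S_s}*\varphi_{t-s}}_1 .
\end{equation}
The supremum runs over the family, and $s=s(\Lambda)$ may depend on $\theta$.

\section{Existence of clusters}\label{s:clusters}

\subsection{Clusters from close pairs}

Consider representations of $\mu$ as the law of $\gamma e^{bv}$, where $(\gamma,v)$ is random in $G\times\fg$ and $b$ is an independent fair coin in $\{0,1\}$. For an interval $\mathcal I$, let $\pair(\mathcal I)$ be the supremum of $\PP(v\ne0)$ over all representations in which $v=0$ or $-\log|v|\in\mathcal I$. Unwanted values of $v$ can be absorbed into $\gamma$. Hence $\pair$ is monotone and countably subadditive. If $a_\mu>0$ is the mass of the non-atomic part of $\mu$, then
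\begin{equation}\label{eq:pair}
\lim_{\Lambda'\to\infty}\pair([\Lambda,\Lambda'))\ge a_\mu\qquad\text{for every }\Lambda .
\end{equation}
To see this, choose a small cell according to the non-atomic part, and let $\gamma$ and $\gamma e^v$ be two independent points of this part conditioned on the cell. They are almost surely distinct.

In this subsection $\varepsilon\in(0,1/2)$ is fixed and constants may depend on it. Let $W$ be the set of integers in $[(1+\varepsilon/4)\Lambda,(1+3\varepsilon/4)\Lambda]$, and put $a_t(v)=-\log|\Ad(S_t^{-1})v|$.

\begin{lemma}\label{lem:visits}
Let $\Lambda$ be large, $-\log|v|\in[3\Lambda,\Lambda')$ and $n\ge C\Lambda'$. With probability at least $1-e^{-c\Lambda}$, the integers $\lfloor a_t(v)\rfloor$, $t<n$, take at least $c\Lambda$ different values in $W$.
\end{lemma}
\begin{proof}
The matrices $R_t=\Ad(S_t^{-1})^T$ form a left random walk, with increments $R_{t,t'}=R_{t'}R_t^{-1}$. Let $u_t$ be a top left singular vector of $R_t$. Then
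\[
\norm{R_t}\,|\sk{v,R_{t,t+l}u_t}|\le|R_{t+l}^Tv|\le\norm{R_t}\norm{R_{t,t+l}}\,|v| .
\]
By (P4) we can fix $l$ and $C_2$ such that, with $M_j=\log\norm{R_{jl}}$, the event
\begin{equation}\label{eq:trial}
\big|a_{(j+1)l}(v)+\log|v|+M_j\big|\le C_2
\end{equation}
has conditional probability at least $1/2$ given the first $jl$ steps.

We have $M_{j+i}-M_j\ge\log|R_{jl,(j+i)l}u_{jl}|$, and this exceeds $1$ with conditional probability at least $1-Ce^{-ci}$. So the expected number of visits of $M$ to any unit interval after a stopping time is bounded. The increments of $M$ are dominated by i.i.d.\ variables with exponential tails. Summing over the position before the passage, we see that the overshoot of $M$ over any higher level has a uniform exponential tail, conditionally on the past.

Put $b=-\log|v|-(1+3\varepsilon/4)\Lambda+C_2+2>0$. Let $j_1$ be the first passage time above $b$, and $j_{i+1}$ the first passage time above $M_{j_i}+2C_2+1$. Let $c'>0$ be small. With probability at least $1-e^{-c\Lambda}$, we have $M_{j_i}\le b+\varepsilon\Lambda/4$ for all $i\le c'\Lambda$, and \eqref{eq:trial} holds at a quarter of these times. By (P3) we may also assume that these times are smaller than $n/(2l)$. The resulting values of $a_t(v)$ are more than $1$ apart, and their integer parts lie in $W$.
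\end{proof}

\begin{proposition}\label{prop:pairs}
There is $\alpha_0>0$ such that the following holds for large $\Lambda$. If $\Lambda^{-1/10}\le\alpha\le\alpha_0$ and $\pair([3\Lambda,\Lambda'))\ge\alpha$, then for $n\ge C\Lambda'$ the law $\mu_n$ contains a fraction $1-e^{-\sqrt\Lambda}$ of $(\Lambda,\varepsilon,\alpha^2\Lambda)$-clusters.
\end{proposition}
\begin{proof}
Write $g_t=\gamma_te^{b_tv_t}$, using independent copies of a representation with $\PP(v_t\ne0)\ge\alpha/2$. Call $w\in W$ \emph{hit} if $v_t\ne0$ and $\lfloor a_{t-1}(v_t)\rfloor=w$ for some $t\le n$.

By Fubini's theorem and Markov's inequality, outside an event of probability $2e^{-c\Lambda}$ the conclusion of Lemma~\ref{lem:visits} holds for half of all $v$, with respect to the law of $v_1$ given $v_1\neq0$. Suppose that this is so, and fix $W'\subset W$ with $|W'|\le20\alpha^2\Lambda$. Then the conditional probabilities, given the past, that step $t$ hits $W\setminus W'$ add up to at least $c\alpha\Lambda$. The probability that they do so and that no such hit occurs is at most $e^{-c\alpha\Lambda}$. There are at most $\exp(C\alpha^2\log(1/\alpha)\Lambda)$ sets $W'$. So if $\alpha_0$ is small, at least $20\alpha^2\Lambda$ values are hit, with probability at least $1-e^{-\sqrt\Lambda}$.

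We now select steps inductively. Let $S_0'$ be the identity and $y_t=\Ad(S_{t-1}')^{-1}v_t$. Select $t$ if $-\log|y_t|$ lies in $[(1+\varepsilon/8)\Lambda,(1+7\varepsilon/8)\Lambda]$ and differs by at least $2$ from all values selected before. Put $S_t'=\gamma_tS_{t-1}'$ if $t$ is selected, and $S_t'=g_tS_{t-1}'$ otherwise. Then $S_t=S_t'h_t$, where $h_t$ is an ordered product of the $e^{b_iy_i}$ over the selected $i\le t$.

The selected $|y_i|$ add up to at most $2e^{-(1+\varepsilon/8)\Lambda}$. Hence $h_t$ is within $e^{-\Lambda}$ of the identity, and $|a_{t-1}(v_t)+\log|y_t||\le1$. Each $a_{t-1}(v_t)$ that produces a hit is therefore within $3$ of a selected value. So the number of selected steps is at least a seventh of the number of values hit.

The construction never uses the coins of the selected steps. Given all other variables, these coins are independent and fair. We have $\log h_n=\sum b_iy_i+O(e^{-2\Lambda})$, and any two selected lengths $|y_i|$ differ by a factor of at least $e^2$. Different choices of coins therefore give elements $h_n$ at distance at least $ce^{-(1+7\varepsilon/8)\Lambda}$. If at least $2\alpha^2\Lambda$ steps are selected, the conditional law of $h_n$ is a cluster of the required kind.
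\end{proof}

\subsection{Clusters within polynomial time}

We call a measure on $G$ \emph{generic} if it is non-zero and vanishes on every proper algebraic subvariety. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:generic}
Some $\mu_n$ dominates a generic measure.
\end{lemma}

\begin{lemma}\label{lem:expand}
There are an integer $C_3=C_3(d)$ and a non-zero bihomogeneous polynomial $\Delta$ on pairs of matrices with the following property. Let $B,K\ge1$ and $m\ge m_0(B,K)$. Let $a,b\in G$ satisfy $\norm a,\norm b\le B$ and $|\Delta(a,b)|\ge1/B$. Let $f\in L^2(G)$ be real and supported in at most $K^m$ balls of radius $\exp(-m^{C_3})$ whose centres have norm at most $e^{m^2}$. Then, with $\vartheta$ from Theorem~\ref{thm:tits},
\[
\sk{f(a^{-1}\cdot),f}+\sk{f(b^{-1}\cdot),f}\le2\vartheta\norm f_2^2 .
\]
\end{lemma}

At unit scale there is room for entropy about $\bar\chi m$ in $S_m$. By Proposition~\ref{prop:soft}, this much is already produced by the steps read at a fixed finite precision. Their finer digits add a definite amount by Lemma~\ref{lem:expand}, and this surplus has to appear in the form of clusters.

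\begin{proposition}\label{prop:poly}
Suppose that $\mu$ dominates a generic measure. There is $c_4\in(0,1)$ such that, for every $\varepsilon>0$ and all $m\ge m_0(\varepsilon)$, the law $\mu_m$ contains a fraction $c_4$ of $(\Lambda,\varepsilon,\sqrt m)$-clusters with $\Lambda$ ranging over $[c_4m,m^{C_3}]$.
\end{proposition}
\begin{proof}
\emph{Step 1: a finite alphabet.} Let $\mu'\le\mu$ be generic with mass $a'$, and put $c_*=a'(1-\vartheta)/6$. By Proposition~\ref{prop:soft} and \eqref{eq:info}, fix $r$ with $\EE\log w_r(g_1,g_1\xi)\ge\bar\chi-c_*/8$. The function $\log w_r$ is bounded and continuous.

We define a random triple $\omega=(\omega_0,\omega_1,\omega_2)$. With probability $1-a'$ its entries are equal and sampled from the normalisation of $\mu-\mu'$. With probability $a'$ we choose a cell of a partition $\cP_{\Lambda_*}$ according to $\mu'/a'$, and sample the entries independently from $\mu'$ conditioned on this cell. Each entry has law $\mu$. So $\bar w(\omega,y)=\frac13\sum_jw_r(\omega_j,y)$ has mean $1$ for every fixed $y$. If $\Lambda_*$ is large, then $\EE\log\bar w(\omega,\omega_0\xi)\ge\bar\chi-c_*/4$. Fix such a $\Lambda_*$. Since $\mu'$ is generic, we can then fix $B$ such that $(\omega_0^{-1}\omega_1,\omega_0^{-1}\omega_2)$ satisfies the assumptions of Lemma~\ref{lem:expand} with probability at least $3a'/4$.

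Let $\cA=(\omega^{t,i})_{t\le m,\,i\le Q}$ consist of independent copies of $\omega$, where $Q$ is a large constant. Realise $g_t$ as entry $j_t$ of $\omega^{t,i_t}$, with independent uniform indices $i_t$ and $j_t$.

\emph{Step 2: entropy at a fine scale.} Let $h$ be independent and uniform on the ball of radius $\exp(-m^{C_3})$ around the identity. Given $\cA$, the differential entropy of $S_th$ exceeds that of $S_{t-1}h$ on average by
\[
I(i_t;S_th\mid\cA)+I(j_t;S_th\mid\cA,i_t).
\]
To bound the first term, fix $x\in\cF$, put $y=S_thx$, and guess $i_t$ with weights $\bar w(\omega^{t,i},y)$. The triples with $i\ne i_t$ are independent of $y$. By the inequalities of Gibbs and Jensen, the first term is at least
\[
\EE\log\bar w(\omega^{t,i_t},y)-\log\big(1+Q^{-1}\sup\bar w\big).
\]
By (P1) this is at least $\bar\chi-c_*/2$, once $Q$ and $t$ exceed a constant.

For the second term, consider the event that $\omega=\omega^{t,i_t}$ satisfies the assumptions of Lemma~\ref{lem:expand} and that all matrices in $\cA$ have norm at most $e^m$. For large $m$ it has probability at least $a'/2$. On this event the lemma applies, with $K=3Q$, to the square root of the conditional density $F$ of $S_{t-1}h$. So $\norm{\sqrt{\omega_0F}-\sqrt{\omega_jF}}_2^2\ge2(1-\vartheta)$ for $j=1$ or $j=2$. The conditional information is the mean relative entropy of the three densities $\omega_jF$ with respect to their average. Relative entropy dominates the squared $L^2$ distance of the square roots, so this mean is at least $(1-\vartheta)/3$. The second term is thus at least $c_*$. Summing over $t$,
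\begin{equation}\label{eq:surplus}
I(S_m;S_mh\mid\cA)\ge(\bar\chi+c_*/2)m-C.
\end{equation}

\emph{Step 3: locating the surplus.} Let $\nu$ be the law of $S_m$ given $\cA$. Let $\iota(\Lambda)=-\log\nu(P)$, where $P\in\cP_\Lambda$ contains $S_m$. Then $0\le\iota(\Lambda)\le m\log(3Q)$. If $\Lambda\ge m^{C_3}$, then $P$ confines $S_mh$ to a ball of radius $2\exp(-m^{C_3})$. So \eqref{eq:surplus} gives $\EE\iota(\Lambda)\ge(\bar\chi+c_*/2)m-C$.

On the other hand, in Cartan coordinates the Haar measure has density at most $C\exp\sum_{i<j}(a_i-a_j)$. By (P3), with probability tending to one $S_m$ lies in a deterministic set which meets at most $\exp(\bar\chi m+o(m)+d^2\Lambda)$ cells of $\cP_\Lambda$. Hence $\EE\iota(c_4m)\le(\bar\chi+c_*/4)m$ if $c_4$ is small.

Let $\Lambda_j=c_4m(1+\varepsilon)^j$, and let $j_*=O_\varepsilon(\log m)$ be the first index with $\Lambda_{j_*}\ge m^{C_3}$. Then $\iota(\Lambda_{j_*})-\iota(\Lambda_0)\ge c_*m/8$ with probability at least $c'=c_*/(10\log(3Q))$. On this event there is a least $j<j_*$ with $\iota(\Lambda_{j+1})-\iota(\Lambda_j)\ge2\sqrt m$. Given $\cA$, for $P\in\cP_{\Lambda_j}$ let $P^{(j)}$ be the set of values of $S_m$ in $P$ that are assigned the index $j$ in this way. Discard the sets with $\nu(P^{(j)})<c'\nu(P)/(2j_*)$. This loses mass at most $c'/2$. Each cell of $\cP_{\Lambda_{j+1}}$ that meets $P^{(j)}$ has mass at most $e^{-2\sqrt m}\nu(P)$, and a ball of radius $e^{-\Lambda_{j+1}}$ meets a bounded number of these cells. So $\nu$ conditioned on any remaining set is a left translate of a $(\Lambda_j,\varepsilon,\sqrt m)$-cluster. Taking $c_4\le c'/2$ finishes the proof.
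\end{proof}

\section{Absolute continuity}\label{s:ac}

\subsection{Starting the induction}

The next lemma shows that close pairs have two effects. They make $\delta_n$ small, and they improve the flatness of $\mu$, so that fewer pairs are needed afterwards.

\begin{lemma}\label{lem:boot}
There is $\eta_0>0$ with the following property. Let $\eta\le\eta_0$, and let $\Lambda\ge\eta^{-100}$ and $\Lambda'>3\Lambda$ be integers. If $\mu$ is $(\eta,\sqrt\Lambda)$-flat and $\pair([3\Lambda,\Lambda'))\ge\eta^{1/3}$, then
\[
\delta_{\Lambda'^2}\le\exp(-\Lambda^{1/7})\qquad\text{and}\qquad\mu\text{ is }(\eta/2,\Lambda'^{11})\text{-flat}.
\]
\end{lemma}
\begin{proof}
Take $\varepsilon$ and $s$ from Proposition~\ref{prop:kill} with $q=10$. By Proposition~\ref{prop:pairs} there is $n_0\le C\Lambda'$ such that, for $n\ge n_0$, the law $\mu_{n-s}$ contains a fraction $1-e^{-\sqrt\Lambda}$ of $(\Lambda,\varepsilon,\eta^{2/3}\Lambda)$-clusters $\theta$. For these, Proposition~\ref{prop:kill} with $\ell=2\eta\Lambda$ gives
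\begin{equation}\label{eq:killed}
\EE\norm{\theta^{S_s}*\varphi_k}_1\le C\exp(-\Lambda^{1/6}/2),\qquad\Lambda/10\le k\le\Lambda .
\end{equation}
The first assertion follows from \eqref{eq:step} with $t=s+\Lambda$.

For the second assertion we estimate $H_n=H([S_n])$. Let $n\ge n_0$, and let $Z$, $Y$ and $x$ be independent with laws $\mu_n$, $\mu_\Lambda$ and $\vol$. Then
\begin{equation}\label{eq:incr}
H_{n+\Lambda}-H_n=H([ZY]\mid[Z])-H([Z]\mid[ZY]).
\end{equation}

\emph{The last term of \eqref{eq:incr}.} Let $z=ZYb'$ be the centre of $[ZY]$, so that $\norm{b'}\le C$. Put $x'=Yb'x$. Then $Zx'=zx$ and
\[
\sigma(Z,x')=\sigma(z,x)-\sigma(Y,b'x)-\sigma(b',x).
\]
Given $(Z,Y)$, the law of $b'x$ is at most $C\vol$. By \eqref{eq:shadow}, Lemma~\ref{lem:shadow} and (P2), the element $W_0=k_{zx}\exp(\sigma(z,x)-\Lambda\lambda)$ satisfies $\EE\log\norm{W_0^{-1}Z}\le C\sqrt\Lambda$. It is a function of $[ZY]$ and the independent point $x$. So \eqref{eq:ent} gives $H([Z]\mid[ZY])\le C\sqrt\Lambda$.

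\emph{The first term of \eqref{eq:incr}.} Condition on the first $s$ steps of $Z$ and on the translated cluster containing the remaining product. Outside an event of probability $2e^{-\sqrt\Lambda}$ we then have $Z=z_0h$, where $z_0$ is fixed, $\norm h\le C$, and $h$ has law $\theta'=\theta^{S_s}$. We work under this conditioning, so that $H([Z])\le C$.

The point $hYx$ has density $F=\theta'*f_\Lambda$. If two values of $z_0hY$ lie in the same cell, then the corresponding densities $hY\vol$ agree up to a bounded factor. Hence $F(hYx)\ge c\,p\,J(hY,x)^{-1}$, where $p$ is the probability of the cell $[ZY]$. Taking logarithms and using (P2),
\[
H([ZY])\ge\bar\chi\Lambda-C\sqrt\Lambda-\int F\log F .
\]
Let $k_1=\lceil\Lambda/10\rceil$. Since $\theta'*\min(f_{k_1},e^{\eta k_1})\le Ce^{\eta k_1}$, the set $D=\{F>2Ce^{\eta k_1}\}$ satisfies
\[
p_D:=\int_DF\le2\Theta(k_1,\eta k_1)+2\sum_{k_1\le k<\Lambda}\norm{\theta'*\varphi_k}_1 .
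\]
The moment condition gives $\int F^{1+c}\le e^{C\Lambda}$. By Jensen's inequality, $\int_DF\log F\le C\Lambda p_D+C$. Thus $\int F\log F\le\eta k_1+C\Lambda p_D+C$. Averaging over the conditioning with the help of \eqref{eq:killed}, we get
\[
H([ZY]\mid[Z])\ge\bar\chi\Lambda-\eta k_1-C\sqrt\Lambda .
\]

\emph{Conclusion.} We have shown that $H_{n+\Lambda}-H_n\ge(\bar\chi-\eta/9)\Lambda$ for all $n\ge n_0$. So $H_N\ge(\bar\chi-\eta/8)N$ for some $N\in[\Lambda'^2,2\Lambda'^2]$. Let $r=e^{-\chi N}$ and sample $y$ from $\kappa_r(S_N\xi,\cdot)$. Up to a diagonal matrix of signs, $k_y^{-1}k_{S_N\xi}=\Id+O(\mathbf d(y,S_N\xi))$. Conjugation by $e^{N\lambda}$ magnifies the error by at most $1/r$. By Lemma~\ref{lem:shadow} and (P2), $W_0=k_ye^{N\lambda}$ satisfies $\EE\log\norm{W_0^{-1}S_N}\le C\sqrt N$. Hence $I(S_N;y)\ge H_N-C\sqrt N$ by \eqref{eq:ent}. Now \eqref{eq:info} gives $\EE u_r(S_N,\xi)\le\eta N/4$, and Corollary~\ref{cor:flat}(a) applies.
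\end{proof}

\begin{proposition}\label{prop:start}
For every $p$ there are infinitely many $n$ with $\delta_n\le n^{-p}$.
\end{proposition}
\begin{proof}
Suppose that $\delta_n>n^{-p}$ for all large $n$. Choose $\eta_1\le\eta_0$ with $3\sum_{l\ge0}(2^{-l}\eta_1)^{1/3}<a_\mu$. Let $\Lambda_0$ be a large integer and $\Lambda_{i+1}=\lceil\exp(\Lambda_i^{1/8})\rceil$. Write $\pair_{i,j}=\pair([3\Lambda_i,3\Lambda_j))$. For $\eta\le\eta_1$, call $(\eta,i)$ \emph{admissible} if $\mu$ is $(\eta,\sqrt{\Lambda_i})$-flat and $\Lambda_i\ge\eta^{-100}$. By Proposition~\ref{prop:soft} we may assume that $(\eta_1,0)$ is admissible.

Let $(\eta,i)$ be admissible. Then $\pair_{j,j+1}<\eta^{1/3}$ for all $j\ge i$. Otherwise Lemma~\ref{lem:boot} would give $\delta_n\le\exp(-\Lambda_j^{1/7})\le n^{-p}$ for $n=9\Lambda_{j+1}^2$. By \eqref{eq:pair} there is a least $j$ with $\pair_{i,j}\ge\eta^{1/3}$. By Lemma~\ref{lem:boot}, the pair $(\eta/2,j+1)$ is admissible. Moreover,
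\[
\pair_{i,j+1}\le\pair_{i,j-1}+\pair_{j-1,j}+\pair_{j,j+1}\le3\eta^{1/3}.
\]
Iterating from $(\eta_1,0)$ gives $\pair([3\Lambda_0,\infty))\le3\sum_l(2^{-l}\eta_1)^{1/3}<a_\mu$. This contradicts \eqref{eq:pair}.
\end{proof}

\subsection{The Furstenberg measure}

\begin{theorem}\label{thm:walk}
Let $d\ge2$ and let $\mu$ be a probability measure on $\PGL_d(\R)$ whose support generates a Zariski dense subgroup, with $\int\norm g^\tau\mu(dg)<\infty$ for some $\tau>0$. If $\mu$ is not purely atomic, then its stationary measure $\pi$ on the flag manifold is absolutely continuous, and so is its stationary measure on $P(\R^d)$. Moreover, for every $p>0$,
\[
\norm{\mu^{*n}*\vol-\pi}_{\mathrm{TV}}=O(n^{-p}).
\]
\end{theorem}
\begin{proof}
The total variation distance is non-increasing in $n$. By Lemma~\ref{lem:generic} we may therefore replace $\mu$ by a convolution power which dominates a generic measure. Put $C_4=14C_3$ and fix $p\ge\max(2,C_4/c_0)$. We claim that for all large $n$,
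\begin{equation}\label{eq:ind}
\delta_n\le n^{-p}\quad\Longrightarrow\quad\delta_{n'}\le n'^{-p},\qquad n'=n^{C_4}.
\end{equation}

Fix an even integer $N\ge4+4/\chi$ with $c_4N/8\ge C_4p+1$. Put $q=2N/c_4$ and $\varepsilon=\varepsilon(q)$. Assume $\delta_n\le n^{-p}$, and let $n^{12}\le m<n^{13}$. We have $\sum_{b\ge0}2^{-b/2}<4$. So by Proposition~\ref{prop:poly} there is an integer $b\ge0$ such that, with $m'=2^{b+1}m$, the law $\mu_m$ contains a fraction $c_42^{-b/2}/4$ of $(\Lambda,\varepsilon,n^6)$-clusters with $\Lambda\in[c_4m'/2,c_4m']$. Here $m'\le2m^{C_3}/c_4$, so that $Nm'<n'$.

For these clusters and $t\in[Nm'/2,Nm']$, we have $t-s(\Lambda)\in[\Lambda,q\Lambda]$. Use Proposition~\ref{prop:kill} with $\ell=n^5$, together with Corollary~\ref{cor:flat}(b). It shows that the supremum in \eqref{eq:step} is at most $e^{-cn}$. We can apply \eqref{eq:step} $N2^b$ times within this range of $t$. Since $Nm\le Nm'/2$ and $2^{b/2}\ge\frac12\log(m'/m)$, we obtain
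\[
\delta_{Nm'}\le\exp\big(-c_4N2^{b/2}/4\big)\delta_{Nm}+n'e^{-cn}\le(m/m')^{c_4N/8}\,\delta_{Nm}+n'e^{-cn}.
\]
Start with $m=n^{12}$, and replace $m$ by $m'$ until $m\ge n^{13}$. This takes $O(\log n)$ rounds and gives $\delta_{n'}\le2n^{-c_4N/8}+e^{-cn/2}$, which proves \eqref{eq:ind}.

Proposition~\ref{prop:start} provides a starting point for \eqref{eq:ind}. By monotonicity, $\delta_n\le n^{-p/C_4}$ for all large $n$. The constant $C_4$ does not depend on $p$, so $\delta_n$ decays faster than any power. Hence $f_n$ converges in $L^1$ at such a rate. By (P1) the limit is a density of $\pi$. The unique stationary measure on $P(\R^d)$ is the image of $\pi$.
\end{proof}

\subsection{The invariant measure of the stochastic exponential}\label{s:levy}

We return to \eqref{SDE}. Let $\nu_L$ be the L\'evy measure of $L$, and let $E$ be an independent standard exponential variable. Following \cite{BM}, let $G_X$ be the closed group generated by the support of the law of $X_E$. Write $L^\circ=L-d^{-1}\tr(L)\Id$. We call $L$ \emph{projectively discrete} if both of the following hold:
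\begin{enumerate}
\item $L^\circ$ has no Gaussian part, a finite L\'evy measure and zero drift;
\item the image of $\nu_L$ in $\PGL_d(\R)$ under $x\mapsto\Id+x$ is carried by a countable set.
\end{enumerate}

\begin{theorem}\label{thm:levy}
Let $L$ be a L\'evy process in $\R^{d\times d}$, $d\ge2$, with $\det(\Id+\Delta L_t)\ne0$ for all $t$, and let $X$ be its stochastic exponential. Assume that the image of $G_X$ in $\PGL_d(\R)$ is Zariski dense, and that $\sup_{t\le1}(|X_t|+|X_t^{-1}|)$ has a finite moment of some positive order. If $L$ is not projectively discrete, then the unique invariant probability measure $\pi_X$ of the direction process on $P(\R^d)$ is absolutely continuous.
\end{theorem}
\begin{proof}
Let $\bar X$ be the image of $X$ in $G$, and let $\tilde\mu$ be the law of $\bar X_E$. By submultiplicativity and Jensen's inequality, $\EE\norm{\bar X_t}^\tau\le e^{C\tau(t+1)}$ for small $\tau$. So the transpose $\mu$ of $\tilde\mu$ satisfies the density and moment assumptions of Theorem~\ref{thm:walk}. The direction process is Feller on a compact space, and each of its invariant laws is $\mu$-stationary. Thus $\pi_X$ exists and is unique. It remains to show that $L$ is projectively discrete if $\tilde\mu$ is purely atomic.

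Let $\alpha$ be the largest mass of an atom of $\tilde\mu$, and let $D$ be the finite set of atoms of this mass. Let $\alpha'<\alpha$ bound the masses of the other atoms. By the lack of memory of $E$, the laws of $\bar X_{t+E}$ and $\bar X_E$ differ by at most $t$ on every set. For $g_0\in D$ this gives
\[
\alpha-t\le\EE\,\tilde\mu(\{\bar X_t^{-1}g_0\})\le\alpha-(\alpha-\alpha')\,\PP(\bar X_t\notin g_0D^{-1}).
\]
So $\bar X_t$ lies in a fixed finite set with probability $1-O(t)$. By Dynkin's formula it also lies in any given neighbourhood of the identity with probability $1-O(t)$. Hence it equals the identity with probability $1-O(t)$. Using dyadic grids and right continuity, we see that with positive probability $X$ is a scalar matrix throughout $[0,1]$.

On this event $L=\int X_-^{-1}dX$ is scalar too, by the locality of stochastic integrals. So $L^\circ$ vanishes on $[0,1]$ with positive probability, which gives the first condition. Consequently $\bar X$ is a compound Poisson process. Its jump measure is the image of $\nu_L$, restricted to the complement of the identity. A multiple of this measure is dominated by $\tilde\mu$, which gives the second condition.
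\end{proof}

\begin{remark}
A sufficient condition on $\nu_L$ for the moment assumption is given in \cite[Sect.~3.2]{BM}. For $d=2$, Zariski density is equivalent to condition (i-p) of \cite{BM}, that is, to strong irreducibility and proximality. For $d\ge3$ condition (i-p) does not suffice: if $G_X=\mathrm{SO}(d-1,1)$, then $\pi_X$ is carried by a quadric.

The projectively discrete processes have to be excluded. The Furstenberg measure of any finitely supported Zariski dense law equals $\pi_X$ for one of them. It can be singular \cite{KLP} as well as absolutely continuous \cite{Bourgain,BQreg}.
\end{remark}

\begin{example}\label{ex}
Let $d=2$, and let $e_{12},e_{21}$ be the elementary nilpotent matrices. Let $L$ be the sum of its jumps, with
\[
\nu_L=\delta_{e_{12}}+\delta_{e_{21}}+\sum_{j\ge1}\delta_{\varepsilon_je_{12}},\qquad0<\varepsilon_{j+1}\le\varepsilon_j/2 .
\]
Then $G_X$ contains $\mathrm{SL}_2(\mathbb Z)$, and $\pi_X$ is absolutely continuous for every such sequence $(\varepsilon_j)$.

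Given $\varepsilon_1,\dots,\varepsilon_j$, there are $N_j$ and $C_j$ such that, with probability at least $1-2^{-j}$, the path $(X_t)_{t\le j}$ stays in $N_j$ fixed balls of radius $C_j\varepsilon_{j+1}$. So if the $\varepsilon_j$ decrease fast enough, the Borel--Cantelli lemma shows that all $X_t$ lie in one deterministic set of Hausdorff dimension zero. In that case every transition probability of the direction process is singular with respect to its invariant measure.
\end{example}

\appendix
\section{Proofs of the algebraic lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Call an irreducible closed subvariety $V$ of $\PGL_d(\C)$ \emph{charged} if some $\mu_n$ dominates a non-zero measure on $V$ that vanishes on all proper subvarieties of $V$. Any non-zero measure $\nu\le\mu$ yields a charged variety: take $V$ of minimal dimension with $\nu(V)>0$. The non-atomic part of $\mu$ yields one of positive dimension. By Fubini's theorem, if $V_1$ and $V_2$ are charged, then so is the Zariski closure $\overline{V_1V_2}$.

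Let $V$ be charged and of maximal dimension. Then $Vv=\overline{VV}$ for all $v\in V$, so the algebraic group $\{h:Vh=V\}$ contains $VV^{-1}$. Let $H$ be its identity component, and fix $v\in V$. We have $Vv^{-1}\subset H$ and $vH\subset V$. Comparing dimensions gives $V=Hv=vH$.

If $V'$ is charged, then $\dim\overline{VV'V}=\dim H$. So for $g\in V'$ the double coset $HvgH$ has dimension $\dim H$. This means that $vg$, and hence $g$, normalises $H$. Applying this to the restriction of $\mu$ to the complement of the normaliser of $H$, we see that this restriction vanishes. By Zariski density $H$ is normal. It has positive dimension, so $H=V=\PGL_d(\C)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
We evaluate words in two letters on pairs of matrices, using adjugates for inverses. A word of length $n$ is trivial in $\PGL_d$ if and only if the off-diagonal entries and the differences of the diagonal entries of its value vanish. These are bihomogeneous integer polynomials of degree and logarithmic height $O(n)$. We call them the polynomials of the word.

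By theorems of Platonov and Zassenhaus \cite[Chs.~3 and 10]{Wehrfritz}, every virtually solvable subgroup of $\PGL_d(\C)$ has a solvable subgroup whose index and derived length are bounded in terms of $d$. So there is a non-trivial word that is a law in all these subgroups. Since $\PGL_d(\C)$ contains a free group of rank two, one of the polynomials of this word is non-zero. Let $\Delta(a,b)$ be its product with $\det a\det b$. If $\Delta(a,b)\ne0$, then Theorem~\ref{thm:tits} applies to $(a,b)$.

Put $v=2d^2+1$, $n=m^2$ and $C_3=2v+5$. Let $\mathcal R$ be the set of words of length at most $2n$ whose value at $(a,b)$ is within $\exp(-n^{v+2})$ of the identity. We claim that their polynomials $P_i$ have a common complex zero $(a',b')$ with $\Delta(a',b')\ne0$. If not, Theorem~\ref{thm:null} applies to the $P_i$ and $1-y\Delta$, where $y$ is a new variable, with $D=O(n)$. Evaluating the resulting identity at $(a,b,1/\Delta(a,b))$ gives $1\le\exp(C_Bn^{v+1}-n^{v+2})$. This is false for large $n$.

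Let $W$ be a uniform random word of length $n$, and let $\Sigma$ be the union of the balls supporting $f$. Fix $x\in\Sigma$. If two words $w,w'$ of length $n$ send $x$ into the same ball, then $w^{-1}w'\in\mathcal R$, because $\norm x\le2e^{n}$. So $w$ and $w'$ agree at $(a',b')$. By Theorem~\ref{thm:tits},
\[
\PP\big(W(a,b)x\in\Sigma\big)\le K^m\vartheta^{2n}\le\vartheta^n .
\]
Let $T$ be the average of the left translations by $a^{\pm1},b^{\pm1}$ on $L^2(G)$. It is self-adjoint and preserves positivity. By Schur's test,
\[
\norm{\mathbf 1_\Sigma T\mathbf 1_\Sigma}^n\le\norm{\mathbf 1_\Sigma T^n\mathbf 1_\Sigma}\le\sup_{x\in\Sigma}\PP\big(W(a,b)x\in\Sigma\big)\le\vartheta^n .
\]
Thus $\sk{Tf,f}\le\vartheta\norm f_2^2$, as required.
\end{proof}

\end{document}
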